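# Rapid Mixing Does Not Make Normalizing Constants Tractable, Even for Sparse Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Many probabilistic models are specified only up to a normalizing constant, and the standard estimators of this constant run Markov chains on a whole sequence of auxiliary models. We ask whether it suffices that the chain mixes rapidly on the model of interest. Under SXDH, a standard assumption of pairing-based cryptography, it does not. For every $\varepsilon>0$, no polynomial-time algorithm approximates the partition function of an $n$-unit restricted Boltzmann machine to better than a factor $\exp(n^{1-\varepsilon})$. This holds even if the machine has degree at most five, its weights are bounded by an absolute constant, and Glauber dynamics mixes from every start in $n^{1+\varepsilon}$ steps. It also holds for explicit smooth densities satisfying a log-Sobolev inequality. The main tool is a compiler from circuit-defined energies to sparse Ising models that preserves both the partition function and rapid mixing. We deduce hardness of fitting likelihood-based models and of sampling mixtures from warm starts. We also show that the problem is not NP-hard unless the polynomial hierarchy collapses.

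## 1 INTRODUCTION

Normalizing constants are needed throughout statistics, physics and machine learning. Reporting the test likelihood of a Boltzmann machine requires its partition function [SM08]. Comparing Bayesian models requires their evidence. Combining chains that explore different modes of a posterior requires the mass of each mode [LS25].

Sampling and normalization are often described as equivalent tasks. However, the reductions behind this description need samples from many other distributions, obtained by fixing variables [JVV86] or raising the temperature [SVV09]. A sampling guarantee needs only one functional inequality, for the target itself. This leaves a basic question: *if the natural Markov chain of an explicitly given model mixes rapidly, can its normalizing constant be approximated efficiently?*

A negative answer faces three obstacles. An explicit model has no oracle in which to hide information. The usual NP-hardness reductions make sampling hard as well. Finally, writing a computation into a spin system tends to create traps, whereas the chain must mix from every configuration, including meaningless ones.

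Recent positive results rely on additional hypotheses. Guo, Tao and Chen [GTC25] bound the cost of normalization in terms of the action of an annealing path. Lee and Santana-Gijzen [LS25] pose the problem of sampling a mixture from warm starts. They solve it under assumptions on a whole family of tilted components.

We answer the question negatively, under a standard cryptographic assumption, for Ising models with bounded degree and bounded weights. We know of no earlier hardness result for this problem on such models. The approximation error that we rule out is nearly the largest possible, since $\ln Z=O(n)$.

Section 3 fixes the setting and Section 4 describes the compiler. Section 5 states the hardness theorems, and Section 6 derives consequences. The main proofs are in the appendices.

## 2 RELATED WORK

The equivalence of sampling and approximate counting for self-reducible problems is due to Jerrum, Valiant and Vazirani [JVV86]. Dyer, Goldberg and Jerrum [DGJ04] study how far it extends without self-reducibility. Common sufficient conditions for rapid mixing [ALO20, EKZ22] survive the fixing of variables, so they yield both tasks at once. Conversely, the hard instances of [Sly10, LS10] are also hard to sample. In continuous space, smoothness and a log-Sobolev inequality suffice for sampling [VW19]. The lower bounds of [GLL20] for normalization are polynomial query bounds for log-concave targets.

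In an oracle model, the birthday argument of [GR02] shows that exploring an expander reveals little about its size. That argument does not apply to a model whose parameters are public. The closest results for explicit inputs concern other tasks: diagnosing convergence of a chain specified by a circuit [BBM11], and distinguishing Markov random fields with hidden nodes [BMV08]. The universal spin models of [DC16] reproduce partition functions, but come with no mixing guarantee.

Our construction uses several known devices:

- dual bases in pairing groups and their subspace indistinguishability [OT09, CLLWW12];
- the slicing of an energy among coupled copies [Suz76];
- computation by a reversible random walk [Ben82];
- hidden units that each recognize one pattern [LB08];
- two-phase gadgets with nearly independent terminals [Sly10].

Our task is to arrange them so that the spectral gap of the whole system survives.

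## 3 GENERAL FRAMEWORK

A *weight* is a positive function $W$ on a cube $\{0,1\}^m$ or $\{\pm1\}^m$. We write $Z(W)=\sum_xW(x)$ and $\pi=W/Z(W)$, and $x\sim y$ if $x$ and $y$ differ in one coordinate.

**Definition 3.1.** For a real function $u$ on the cube, let
$$\mathcal V_W(u)=\min_{\zeta\in\mathbb R}\sum_xW(x)(u(x)-\zeta)^2,\qquad \mathcal D_W(u)=\sum_{\{x,y\}:\,x\sim y}\min\{W(x),W(y)\}\,(u(x)-u(y))^2 .$$
The *Poincaré constant* $\tau(W)$ is the least $\tau$ with $\mathcal V_W\le\tau\mathcal D_W$. For a graph $\Gamma$, we define $\tau(\Gamma)$ in the same way, using its edges and unit weights. A weight is *$K$-tame* if $W(x)\le KW(y)$ whenever $x\sim y$.

**Definition 3.2.** A *sparse machine* is a weight
$$W(x)=\exp\Big(\sum_{\{i,j\}}J_{ij}x_ix_j+\sum_ib_ix_i\Big),\qquad x\in\{\pm1\}^n,$$
whose interaction graph is bipartite with degree at most five, and whose parameters are rational and at most $J_0$ in absolute value. Here $J_0$ is an absolute constant, a perfect square large enough for Lemma 9.

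A sparse machine is thus both an Ising model and a restricted Boltzmann machine. Glauber dynamics resamples one random spin given the rest. A block Gibbs sweep resamples one side of the bipartition and then the other. A chain *mixes in $t$ steps* if, from every start, it is then within total variation $1/4$ of $\pi$.

### 3.1 PROBLEM DEFINITION

Call a sparse machine *$\varepsilon$-fast* if Glauber dynamics mixes in $n^{1+\varepsilon}$ steps and block Gibbs sampling mixes in $n^\varepsilon$ sweeps. We are given the parameters of such a machine and wish to estimate $\ln Z$.

A hardness proof needs an assumption, because the problem is easy if $\mathsf P=\mathsf{NP}$ [Sto83]. We use the symmetric external Diffie–Hellman assumption; see, for example, [GS08].

**Assumption (SXDH).** There is an efficient generator that, on input $1^\lambda$, outputs groups $G_1,G_2,G_T$ of prime order $p\ge2^\lambda$, generators $g_1,g_2$ of $G_1,G_2$, and a nondegenerate bilinear map $G_1\times G_2\to G_T$. Elements have unique encodings. Recognizing encodings, the group operations and the bilinear map take deterministic polynomial time. Write $[x]_i=g_i^x$. For each $i\in\{1,2\}$, no randomized polynomial-time algorithm distinguishes
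$$([x]_i,[r]_i,[rx]_i)\quad\text{from}\quad([x]_i,[r]_i,[rx+\alpha]_i)$$
with non-negligible advantage, where $x,r\in\mathbb F_p$ and $\alpha\in\mathbb F_p\setminus\{0\}$ are independent and uniform.

## 4 COMPILATION ALGORITHM

For an integer $s\ge2$, call a weight *$s$-explicit* if it is $s$-tame and has the form $W=\beta^{-E}$. Here $2\le\beta\le s$ is an integer, $m\le s$, and $E:\{0,1\}^m\to\{0,\dots,s\}$ is given by a Boolean circuit of size at most $s$. We write poly for $s^{O(1)}$. We rewrite such a weight in four stages.

**Slicing.** One copy of a circuit cannot enforce a large energy, because a single wrong gate could cancel it. We therefore share the energy among $R=s^2$ copies of $x$, the columns $x^1,\dots,x^R$ of a matrix $X$:
$$W_1(X)=\eta_1^{\sum_{j<R}\operatorname{dist}(x^j,x^{j+1})}\prod_{j=1}^RW(x^j)^{1/R},\qquad \eta_1=\frac1{10smR}. \tag{1}$$
Distances are Hamming distances. Note that $1/e\le W^{1/R}\le1$.

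**Local evaluation.** Take a circuit with $g=\mathrm{poly}$ gates, in topological order, with fan-in at most two and with each gate and input feeding at most two gates. We require that for each $0\le k\le s$ it has a separate gate computing $\mathbb 1[E(x)=k]$. Set $\gamma_t=\beta^{-k/R}$ if $t$ is that gate, and $\gamma_t=1$ for all other gates.

Give gate $t$ a two-bit *cell* $z_t$. Content $00$ means blank, $01$ holds the value $0$, $10$ holds the value $1$, and $11$ holds no value. Cell $t$ is *correct* if all of the following hold:

- $t=1$, or cell $t-1$ is not blank;
- the cells of all gates feeding $t$ hold values;
- cell $t$ holds the value that its gate computes from these values and $x$.

A cell that is neither blank nor correct is a *fault*. Put
$$B=60gR,\qquad \eta_2=\frac1{360Rg(g+1)^2}.$$
A blank cell contributes the factor $1$, a correct cell $t$ holding $v$ contributes $\gamma_t^v$, and a fault contributes $\eta_2$. The factor of the last cell is multiplied by $B$ if that cell is not blank. Let $G(x,z)$ be the product of these factors. We obtain $W_2$ from (1) by replacing each $W(x^j)^{1/R}$ with $G(x^j,z^j)$.

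**Pairwise interactions.** The weight $W_2$ is a product of $F=\mathrm{poly}$ factors. Each involves at most eight bits, and each bit occurs in at most four factors. Rescale every factor $\psi$ by a constant so that its values lie in $[2,K]$, with $K=\mathrm{poly}$. For every assignment $a$ of the bits $v_\psi$ of $\psi$, introduce a hidden bit $h_{\psi,a}$, and set
$$W_3(v,h)=\exp\Big(\sum_{\psi,a}h_{\psi,a}\big[\ln(\psi(a)-1)-M\operatorname{dist}(v_\psi,a)\big]\Big),\qquad e^M=2560FK. \tag{2}$$
The distance is affine in $v$. In $\pm1$ spins $\sigma$, and up to a known constant, $W_3$ is therefore a bipartite Ising model of degree at most $1024$. Its parameters $J_{ij},b_i$ are $O(\log s)$ in absolute value.

### 4.1 COMPILATION WITH BOUNDED WEIGHTS

To remove the logarithm, we represent each spin by the phase of a small magnet. For even $L$, a *strip* is the ferromagnetic Ising model with coupling $J_0$ on the grid
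$$\{0,\dots,(q+1)(4L+2)\}\times\{-2L,\dots,2L\}.$$
Its $q$ *terminals* are the sites $(k(4L+2),0)$, $1\le k\le q$.

Let $Q_L=\{-L,\dots,L\}^2$. For finite $U\subset\mathbb Z^2$ containing the origin, let $\operatorname{mag}(U)$ be the mean spin at the origin, at coupling $J_0$, when all spins outside $U$ are $+1$. Put $\kappa=\operatorname{mag}(Q_{2L})$.

Choose an integer $r=O(\log s)$ that is at least ten times every $|J_{ij}|$ and $|b_i|$. Take $q=1025r$ and a sufficiently large even $L=O(\log s)$. Replace each spin of $W_3$ by a strip. For each edge $ij$, link $r$ pairs of terminals of the two strips with coupling $J'_{ij}$. Put a field $b_i'$ on $r$ further terminals of strip $i$. No terminal is used twice, and
$$\kappa^2\tanh J'_{ij}=\tanh(J_{ij}/r),\qquad \kappa\tanh b'_i=\tanh(b_i/r). \tag{3}$$
Call the result $W_4$.

> **Algorithm 1.** Input: an $s$-explicit weight $W$.
> 1. Slice $W$ to obtain $W_1$.
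> 2. Attach a local evaluator to every slice to obtain $W_2$.
> 3. Replace local factors by hidden units to obtain $W_3$.
> 4. Replace spins by strips to obtain $W_4$.
> 5. Round the fields to rationals and the link couplings to signed squares of rationals, changing $\ln W_4$ by at most $0.1$ everywhere. Return the result $W^*$.

**Theorem 1.** *Algorithm 1 runs in time $s^{O(1)}$ and returns a sparse machine $W^*$ with*
$$\tau(W^*)\le s^{O(1)}(1+\tau(W)).$$
*In the same time one can compute a number $\Lambda$ with $\tfrac12\Lambda Z(W)\le Z(W^*)\le2\Lambda Z(W)$.*

Appendix A contains the proof, which uses no complexity assumption. The theorem lets us design a hard instance with an arbitrary circuit, provided that its weight is tame.

## 5 THEORETICAL ASPECTS

We state the main result as a decision problem. It implies that $\ln Z$ cannot be estimated with additive error below $n^{1-\varepsilon}$.

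**Theorem 2.** *Assume SXDH and fix $\varepsilon>0$. No randomized polynomial-time algorithm, given an $\varepsilon$-fast sparse machine on $n$ spins and a number $t$, distinguishes*
$$\ln Z\ge t+n^{1-\varepsilon}\qquad\text{from}\qquad\ln Z\le t-n^{1-\varepsilon}$$
*with success probability $2/3$ on all such inputs.*

The proof, in Appendices B and C, has three parts.

The first produces a set that is easy to recognize and to explore, but whose size is hidden. It is a subspace of $\mathbb F_p^3$, with generators published in $G_1$ and defining equations published in $G_2$. The pairing tests membership, and SXDH hides whether the dimension is one or two.

The second part draws a Cayley graph of this set inside a Boolean cube, as the zero set of a Lipschitz energy with no other local minima. An error-correcting code makes the energy efficiently computable. The membership test is essential here: without it, the other cosets of the subspace would be traps.

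The third part applies Theorem 1. This already gives hardness for sparse machines with polynomial mixing time. Taking disjoint copies then turns all polynomial overheads into $n^\varepsilon$.

Adding Gaussian noise gives a continuous version. A density $\mu$ has *log-Sobolev constant at most $C$* if $\operatorname{Ent}_\mu(f^2)\le C\int|\nabla f|^2d\mu$ for all smooth compactly supported $f$.

**Corollary 3.** *Assume SXDH and fix $\varepsilon>0$. Consider potentials on $\mathbb R^d$ of the form*
$$V(y)=\tfrac12|y|^2-\sum_{i=1}^n\ln\cosh\big(b_i+\langle a_i,y\rangle\big),\qquad n\le2d,$$
*with rational parameters bounded by $J_0$ and $\|\nabla^2V\|\le10J_0$, for which $\mu\propto e^{-V}$ has log-Sobolev constant at most $d^\varepsilon$. No randomized polynomial-time algorithm, given $V$ and $t$, distinguishes $\ln\int e^{-V}\ge t+d^{1-\varepsilon}$ from $\ln\int e^{-V}\le t-d^{1-\varepsilon}$ with success probability $2/3$.*

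This is also proved in Appendix C. The Langevin algorithm samples all these densities in polynomial time [VW19].

## 6 CONSEQUENCES

### 6.1 LEARNING WITH A NORMALIZED LIKELIHOOD

Kearns et al. [KMR+94] distinguish learning a *generator* of a distribution from learning an *evaluator* of its probabilities. Fast sparse machines, with all spins observed, can be learned with a generator. One recovers the graph by [Bre15] and the parameters from local conditional frequencies. By Lemma 7(a), the learned model also mixes in polynomial time. In contrast, no evaluator, such as an autoregressive model, can be fitted efficiently.

**Corollary 4.** *Assume SXDH and fix $0<\varepsilon<1$. No polynomial-time algorithm, given an $\varepsilon$-fast sparse machine, outputs with probability $9/10$ a circuit computing the probabilities of a distribution $\hat\pi$ with $\mathrm{KL}(\pi\|\hat\pi)\le n^{1-\varepsilon}$.*

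*Proof.* Draw $x$ within total variation $0.01$ of $\pi$, and compute
$$\ln W(x)-\ln\hat\pi(x)=\ln Z+\ln\frac{\pi(x)}{\hat\pi(x)}.$$
Since $\mathbb E_\pi(\ln(\hat\pi/\pi))_+\le1$, we have $\mathbb E_\pi|\ln(\pi/\hat\pi)|\le n^{1-\varepsilon}+2$. By Markov's inequality, the error is at most $10(n^{1-\varepsilon}+2)$ with overall probability at least $0.79$. This contradicts Theorem 2 with parameter $\varepsilon/2$. ∎

### 6.2 SAMPLING MIXTURES FROM WARM STARTS

Samples from a mixture of rapidly mixing components suffice to generate further samples [KLV24]. If the advice does not carry the mixture weights, functional inequalities for the components are no longer enough. Some further hypothesis, such as the tilting assumptions of [LS25], is necessary.

**Corollary 5.** *Assume SXDH, and let $\phi$ be the standard Gaussian density. No polynomial-time algorithm samples the density proportional to $e^{-V(y)}+e^t\phi(y-y_0)$ within total variation $1/10$, given $V$ as in Corollary 3, $t$, $y_0$, and independent samples from each component.*

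*Proof.* A reduction can simulate the component samples to any inverse-polynomial accuracy. Expanding the hyperbolic cosines shows that $\mu$ is a mixture of unit-covariance Gaussians with means of norm at most $A=\sum_i|a_i|$. Choose $y_0$ with first coordinate at least $A+10$. Testing whether $y_1>A+5$ identifies the component of a sample with error below $0.01$. For large $d$, one component has at least $99\%$ of the mass in the first case of Corollary 3, and the other does in the second. One mixture sample would therefore distinguish the cases. ∎

### 6.3 WHY THE PROBLEM IS UNLIKELY TO BE NP-HARD

**Proposition 6.** *For sparse machines with any fixed polynomial bound on the Glauber mixing time, distinguishing $\log_2Z\ge t+2$ from $\log_2Z\le t-2$ is in promise $\mathsf{AM}\cap\mathsf{coAM}$. Hence it is not NP-hard under many-one reductions unless the polynomial hierarchy collapses.*

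*Proof.* We have $\log_2Z=H(\pi)+\mathbb E_\pi\log_2W$, with entropy measured in bits. Sampling estimates the expectation within $1/10$ with high probability. Running the chain gives a polynomial-size circuit whose output is exponentially close to $\pi$, with entropy within $1/10$ of $H(\pi)$. This is a randomized reduction to Entropy Approximation: deciding whether a circuit's output entropy is at least $k+1$ or at most $k-1$. That problem is in $\mathsf{SZK}\subseteq\mathsf{AM}\cap\mathsf{coAM}$ [GSV99, Vad99]. ∎

## 7 DISCUSSION AND CONCLUSIONS

Under SXDH, rapid mixing on the target alone does not allow efficient normalization, even for Ising models of bounded degree and bounded weights. In particular, there is no general efficient way to find a useful annealing path to such a model.

Our instances are artificial and the polynomial overheads are large. We do not settle the endpoint case of mixing time $O(n\log n)$, or of a dimension-free log-Sobolev constant. Since quantum computers break SXDH, the quantum version of the question also remains open.

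## References

- [ALO20] N. Anari, K. Liu, S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. FOCS, 2020.
- [BBM11] N. Bhatnagar, A. Bogdanov, E. Mossel. The computational complexity of estimating MCMC convergence time. RANDOM, 2011.
- [Ben82] C. H. Bennett. The thermodynamics of computation: a review. *Int. J. Theor. Phys.*, 1982.
- [BKMP05] N. Berger, C. Kenyon, E. Mossel, Y. Peres. Glauber dynamics on trees and hyperbolic graphs. *Probab. Theory Relat. Fields*, 2005.
- [BMV08] A. Bogdanov, E. Mossel, S. Vadhan. The complexity of distinguishing Markov random fields. RANDOM, 2008.
- [Bre15] G. Bresler. Efficiently learning Ising models on arbitrary graphs. STOC, 2015.
- [CLLWW12] J. Chen, H. W. Lim, S. Ling, H. Wang, H. Wee. Shorter IBE and signatures via asymmetric pairings. Pairing, 2012.
- [DC16] G. De las Cuevas, T. Cubitt. Simple universal models capture all classical spin physics. *Science*, 2016.
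- [DGJ04] M. Dyer, L. A. Goldberg, M. Jerrum. Counting and sampling H-colourings. *Inform. and Comput.*, 2004.
- [DS96] P. Diaconis, L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.*, 1996.
- [EKZ22] R. Eldan, F. Koehler, O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Relat. Fields*, 2022.
- [GLL20] R. Ge, H. Lee, J. Lu. Estimating normalizing constants for log-concave distributions: algorithms and lower bounds. STOC, 2020.
- [GR02] O. Goldreich, D. Ron. Property testing in bounded degree graphs. *Algorithmica*, 2002.
- [Gri06] G. Grimmett. *The Random-Cluster Model*. Springer, 2006.
- [GS08] J. Groth, A. Sahai. Efficient non-interactive proof systems for bilinear groups. EUROCRYPT, 2008.
- [GSV99] O. Goldreich, A. Sahai, S. Vadhan. Can statistical zero knowledge be made non-interactive? CRYPTO, 1999.
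- [GTC25] W. Guo, M. Tao, Y. Chen. Complexity analysis of normalizing constant estimation: from Jarzynski equality to annealed importance sampling and beyond. Preprint, 2025.
- [JSTV04] M. Jerrum, J.-B. Son, P. Tetali, E. Vigoda. Elementary bounds on Poincaré and log-Sobolev constants for decomposable Markov chains. *Ann. Appl. Probab.*, 2004.
- [Jus72] J. Justesen. A class of constructive asymptotically good algebraic codes. *IEEE Trans. Inform. Theory*, 1972.
- [JVV86] M. Jerrum, L. Valiant, V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.*, 1986.
- [KLV24] F. Koehler, H. Lee, T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. arXiv:2411.09117.
- [KMR+94] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, L. Sellie. On the learnability of discrete distributions. STOC, 1994.
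- [LB08] N. Le Roux, Y. Bengio. Representational power of restricted Boltzmann machines and deep belief networks. *Neural Comput.*, 2008.
- [LS10] P. Long, R. Servedio. Restricted Boltzmann machines are hard to approximately evaluate or simulate. ICML, 2010.
- [LS25] H. Lee, M. Santana-Gijzen. Sampling from multimodal distributions with warm starts: non-asymptotic bounds for the Reweighted Annealed Leap-Point Sampler. arXiv:2512.17977.
- [OT09] T. Okamoto, K. Takashima. Hierarchical predicate encryption for inner-products. ASIACRYPT, 2009.
- [Sly10] A. Sly. Computational transition at the uniqueness threshold. FOCS, 2010.
- [SM08] R. Salakhutdinov, I. Murray. On the quantitative analysis of deep belief networks. ICML, 2008.
- [Sto83] L. Stockmeyer. The complexity of approximate counting. STOC, 1983.
- [Suz76] M. Suzuki. Relationship between d-dimensional quantal spin systems and (d+1)-dimensional Ising systems. *Prog. Theor. Phys.*, 1976.
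- [SVV09] D. Štefankovič, S. Vempala, E. Vigoda. Adaptive simulated annealing: a near-optimal connection between sampling and counting. *J. ACM*, 2009.
- [Vad99] S. Vadhan. *A Study of Statistical Zero-Knowledge Proofs*. PhD thesis, MIT, 1999.
- [VW19] S. Vempala, A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. NeurIPS, 2019.

## A Proof of Theorem 1

We need three tools. The first two are forms of standard decomposition and path arguments; compare [JSTV04].

**Lemma 7.** *For a weight $W(x,z)$, write $\overline W(x)=\sum_zW(x,z)$.*

*(a) If $W'/W$ is everywhere within a factor $2$ of a constant, then $\tau(W')\le4\tau(W)$.*

*(b) A weight on one bit has $\tau\le1$. For a product of weights on disjoint sets of bits, $\tau$ is at most the largest constant of a factor.*

*(c) $\tau(\overline W)\le\tau(W)$.*

*(d) Suppose $x$ has $m$ bits, $W(x,z)\le KW(y,z)$ whenever $x\sim y$, and $\tau(W(x,\cdot))\le\tau'$ for all $x$. Then*
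$$\tau(W)\le\tau'+2K(1+m\tau')\,\tau(\overline W).$$

*Proof.* Part (a) follows by comparing both forms term by term. Part (b) follows from a direct computation and the Efron–Stein inequality. For (c), test on functions of $x$ alone and use $\sum_z\min\{W(x,z),W(y,z)\}\le\min\{\overline W(x),\overline W(y)\}$.

For (d), let $U(x)=\mathbb E_\pi[u\mid x]$ and $v(x)=\sum_zW(x,z)(u(x,z)-U(x))^2$. Then
$$\mathcal V_W(u)=\sum_xv(x)+\mathcal V_{\overline W}(U),\qquad \sum_xv(x)\le\tau'\mathcal D_W(u).$$
For $x\sim y$, Jensen's inequality gives
$$\begin{aligned}\overline W(x)(U(x)-U(y))^2&\le\sum_zW(x,z)(u(x,z)-U(y))^2\\&\le2K\sum_z\min\{W(x,z),W(y,z)\}(u(x,z)-u(y,z))^2+2Kv(y).\end{aligned}$$
Summing over edges yields $\mathcal D_{\overline W}(U)\le2K(1+m\tau')\mathcal D_W(u)$. ∎

**Lemma 8.** *Suppose the cube has a rooted spanning forest of depth at most $H$, with root set $T$, in which the subtree at every $x$ has total weight at most $KW(x)$. Then for all $u$ and $\zeta$,*
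$$\sum_xW(x)(u(x)-\zeta)^2\le2HK\,\mathcal D_W(u)+2K\sum_{x\in T}W(x)(u(x)-\zeta)^2 .$$
*In particular, $\tau(W)\le2HK$ if there is only one root.*

*Proof.* Split $u(x)-\zeta$ at the root of $x$, and apply Cauchy–Schwarz along the path to the root. The paths using the edge from $y$ to its parent $y'$ start in the subtree at $y$. That subtree has weight at most $K\min\{W(y),W(y')\}$. ∎

**Lemma 9.** *For a sufficiently large absolute constant $J_0$, all $q\ge1$ and all even $L\ge2$, the following hold.*

*(a) We have $1/2\le\kappa\le\tanh4J_0$. The law of the terminals of an isolated strip is within total variation $2qe^{-L}$ of*
$$\nu(\xi)=\frac12\sum_{\sigma=\pm1}\prod_{k=1}^q\frac{1+\kappa\sigma\xi_k}2 .$$

*(b) With the terminals fixed arbitrarily, the weight on the other spins has $\tau\le qe^{O(L)}$.*

*Proof.* (a) We use these standard properties of the random-cluster representation [Gri06].

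- Spins are obtained by giving the open clusters independent uniform signs, except that a wired boundary cluster has sign $+1$.
- Given all other edges, an edge is closed with probability at most $2e^{-2J_0}$.
- Given an outermost open circuit in a box and all edges outside that circuit, the configuration inside it has the wired law.
- $\operatorname{mag}(U)$ is the wired probability that the origin is joined to the boundary, and it is nonincreasing in $U$.

Monotonicity gives $\kappa\le\operatorname{mag}(\{0\})=\tanh4J_0$. Counting dual circuits around the origin gives $1-\kappa\le\sum_{k\ge4}k(8e^{-2J_0})^k\le1/2$.

In the wired box $Q_{2L}$, let $\mathcal A$ be the event that $Q_L$ contains an open circuit surrounding $Q_{L/2}$ and that an open path joins $Q_{L/2}$ to the boundary. In the strip, let $\mathcal B$ be the event that, for every terminal $t$, the box $t+Q_{2L}$ contains an open circuit surrounding $t+Q_L$, and that rows $-L,\dots,L$ contain an open left-to-right crossing.

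By planar duality, failure of either event produces a self-avoiding dual path across $L/2$ closed edges. There are $O(L^2)4^{L/2}$ candidate paths in the box and $O(qL^2)4^{L/2}$ in the strip. For large $J_0$, therefore,
$$\Pr(\mathcal A^c)\le e^{-L},\qquad\Pr(\mathcal B^c)\le qe^{-L}.$$

On $\mathcal A$, the outermost such circuit in $Q_L$ is joined to the boundary. Condition on this circuit and the edges outside it. The origin is joined to it with probability at least $\operatorname{mag}(Q_L)$. Hence $\kappa\ge(1-e^{-L})\operatorname{mag}(Q_L)$, and
$$\kappa\le\operatorname{mag}(U)\le\kappa+e^{-L}\qquad\text{whenever }Q_L\subseteq U\subseteq Q_{2L}. \tag{4}$$

In the strip, consider the event that the outermost circuits around all $q$ boxes $t+Q_L$ exist and belong to one cluster. It contains $\mathcal B$, since the crossing meets each circuit. It depends only on edges on or outside the circuits, since a path through an interior can be rerouted along its circuit. Condition on those edges and on the uniform sign $\sigma$ of the common cluster. The terminals are then independent, and by (4) their means are within $e^{-L}$ of $\kappa\sigma$. This proves (a).

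(b) This is the cutwidth argument of [BKMP05]. Order the $N=O(qL^2)$ free sites column by column. Join $x$ to $y$ by changing the differing spins in that order. Suppose this path traverses the directed edge $(w,w')$. Then $w$ consists of a prefix of $y$ and a suffix of $x$. Let $\tilde w$ consist of the complementary parts.

The edge and $\tilde w$ determine $(x,y)$. Only $O(L)$ interactions cross the cut, so
$$W(x)W(y)\le e^{O(L)}\min\{W(w),W(w')\}\,W(\tilde w).$$
Apply Cauchy–Schwarz along these paths in
$$\mathcal V_W(u)=\frac1{2Z}\sum_{x,y}W(x)W(y)(u(x)-u(y))^2,$$
and sum over $\tilde w$. This gives $\tau\le Ne^{O(L)}$. ∎

*Proof of Theorem 1.* Say that $W'$ *tracks* $W$ if $\tau(W')\le\mathrm{poly}\cdot(1+\tau(W))$ and $Z(W')/Z(W)$ is within a factor $e^{0.1}$ of an efficiently computable number. We show that each step of Algorithm 1 tracks the preceding one. There are five steps and $e^{0.6}<2$, which leaves room for numerical error in $\Lambda$.

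**Step 1.** Use the coordinates $x=x^1$ and $\omega^j=x^j\oplus x^{j+1}$. Flipping one of these coordinates flips a suffix of one row of $X$. This changes $\prod_jW(x^j)^{1/R}$ by a factor of at most $s$. Thus $W_1(x,0)=W(x)$, and changing a bit of $\omega$ from $0$ to $1$ multiplies $W_1$ by at most $s\eta_1$. Consequently
$$1\le\frac{\sum_\omega W_1(x,\omega)}{W(x)}\le(1+s\eta_1)^{mR}\le e^{0.1}.$$

For fixed $x$, define the parent of $\omega\ne0$ by clearing its last $1$. Lemma 8 applies with $K=2$ and $H=mR$. By Lemma 7(a,d), the Poincaré constant in the coordinates $(x,\omega)$ is at most $\mathrm{poly}\cdot(1+\tau(W))$.

It remains to simulate suffix flips by single flips of $X$. To flip entries $j,\dots,R$ of a row, start from one endpoint $X$ of the move and flip the entries in decreasing order. Every state on this path differs from $X$ by a suffix flip, so it has weight at least $(\eta_1/s)W_1(X)$. The path has length at most $R$. A directed single flip determines the starting state, so each cube edge lies on at most $2R$ paths. The Dirichlet form of suffix flips is therefore at most $2R^2s/\eta_1$ times $\mathcal D_{W_1}$. Hence $W_1$ tracks $W$.

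**Step 2.** Fix $x$ and the first $t\ge0$ cells. Consider the fillings of the remaining cells that have exactly $j$ faults. The positions and contents of the faults can be chosen in at most $(3g)^j$ ways. Each of the $j+1$ stretches that they delimit is a run of correct cells, whose contents are forced, followed by a run of blanks.

Ignoring $B$, the product of the remaining factors, summed over these fillings, is thus at most
$$(g+1)\rho^j,\qquad \rho=3g(g+1)\eta_2=\frac1{120R(g+1)}. \tag{5}$$
The sum of (5) over $j\ge0$ is at most $2(g+1)$, and over $j\ge1$ it is at most $1/(60R)$.

Take $t=0$. The complete correct evaluation has weight $BW(x)^{1/R}\ge B/e$. The other fault-free fillings have total weight at most $g=B/(60R)$. Fillings with faults also have total weight at most $B/(60R)$. Therefore
$$1\le\frac{\sum_zG(x,z)}{BW(x)^{1/R}}\le1+\frac1{10R}.$$
The marginal of $W_2$ on $X$ consequently lies between $B^RW_1$ and $e^{0.1}B^RW_1$.

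Define the parent of $z\ne0$ by changing its last non-blank cell: $11$ becomes $01$, and $01$ or $10$ becomes $00$. This gives a spanning tree of depth at most $2g$. If that cell is $t$, every descendant of $z$ agrees with $z$ on the first $t$ cells, except that $z_t=01$ may be replaced by $11$. This replacement does not increase the factor of cell $t$. By (5), the subtree at $z$ has weight at most $4(g+1)B\,G(x,z)$.

Lemma 8 gives $\tau(G(x,\cdot))\le\mathrm{poly}$ for every $x$. Each bit occurs in at most four factors, so $W_2$ is poly-tame. Lemma 7(a,b,d) now shows that $W_2$ tracks $W_1$.

**Step 3.** Summing (2) over $h_{\psi,a}$ gives the factor
$$1+(\psi(a)-1)e^{-M\operatorname{dist}(v_\psi,a)}.$$
This equals $\psi(v_\psi)$ for $a=v_\psi$, and otherwise lies in $[1,1+Ke^{-M}]$. There are at most $256F$ hidden bits, so the marginal on $v$ is within a factor $e^{0.1}$ of the rescaled $W_2$. Given $v$, the hidden bits are independent. Flipping a bit of $v$ changes $W_3$ by a factor of at most $e^{1024M}=\mathrm{poly}$. By Lemma 7(a,b,d), $W_3$ tracks $W_2$.

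**Step 4.** Since $\kappa\ge1/2$, the equations (3) have solutions of absolute value below $1$. The graph of $W_4$ has degree at most five. It is bipartite because $W_3$ is bipartite and the terminals of a strip all have the same parity.

Let $\xi$ collect all terminal spins, and let $I(\xi)$ be the product of the link and field factors. Consider the auxiliary weight
$$\widetilde W(\sigma,\xi)=I(\xi)\prod_{i,k}\frac{1+\kappa\sigma_i\xi_{i,k}}2 .$$
Summing over the two ends of one link gives
$$\cosh J'_{ij}\,\big(1+\kappa^2\sigma_i\sigma_j\tanh J'_{ij}\big)=\frac{\cosh J'_{ij}}{\cosh(J_{ij}/r)}\,e^{J_{ij}\sigma_i\sigma_j/r}.$$
The same calculation applies to the fields. Thus $\sum_\xi\widetilde W(\sigma,\xi)$ is exactly a known multiple of $W_3(\sigma)$.

Given $\sigma$, the terminals split into independent systems of at most two spins, with bounded parameters. Flipping $\sigma_i$ changes $\widetilde W$ by a factor of at most $e^{O(q)}=\mathrm{poly}$. By Lemma 7(b,d) and then (c), the marginal of $\widetilde W$ on $\xi$ has Poincaré constant at most $\mathrm{poly}\cdot(1+\tau(W_3))$. If $W_3$ has $n_3$ spins, this marginal is $2^{n_3}I(\xi)\prod_i\nu(\xi_i)$.

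The marginal of $W_4$ on $\xi$ is $Z_{\rm strip}^{n_3}I(\xi)\prod_i\nu'(\xi_i)$, where $\nu'$ is the terminal law of an isolated strip. Lemma 9(a) gives $\nu\ge e^{-O(q)}$ and $|\nu'-\nu|\le2qe^{-L}$ pointwise. Hence some $L=O(q+\log n_3)=O(\log s)$ ensures $|\ln(\nu'/\nu)|\le1/(10n_3)$. Up to the factor $(Z_{\rm strip}/2)^{n_3}$, the two marginals then agree within $e^{0.1}$.

Given $\xi$, the strips are independent, and each has $\tau\le\mathrm{poly}$ by Lemma 9(b). The weight $W_4$ is $O(1)$-tame, so Lemma 7(a,b,d) bounds $\tau(W_4)$ as required. Finally, transfer matrices of size $2^{O(L)}=\mathrm{poly}$ compute $\kappa$ and $Z_{\rm strip}$ to polynomially many bits. Thus $W_4$ tracks $W_3$.

**Step 5.** Rounding is covered by Lemma 7(a). ∎

## B Auxiliary Lemmas

A *described graph of size $s$* is a graph $\Gamma$ of degree at most $s$ on a set $S\subseteq\{0,1\}^\ell$, with $\ell\le s$ and $0\in S$. It is given by a circuit of size at most $s$ that decides membership in $S$ and lists the neighbors of each member.

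**Lemma 10.** *Under SXDH there are two efficiently samplable, computationally indistinguishable distributions of pairs $(p,\Gamma)$, with $p\ge2^\lambda$ and $\Gamma$ a described graph of size $\lambda^{O(1)}$. Both have $\tau(\Gamma)\le\lambda^{O(1)}$. The first has $|S|=p^2$ and the second has $|S|=p$.*

*Proof.* Choose a uniform basis $u_1,u_2,u_3$ of $\mathbb F_p^3$, with dual basis $u_1^*,u_2^*,u_3^*$, and uniform $r,r'\in\mathbb F_p$. Put
$$a=u_1,\qquad a'=ru_1+\alpha u_2,\qquad w=u_3^*,\qquad w'=r'u_3^*+\alpha'u_2^* .$$
Publish $[a]_1,[a']_1,[w]_2,[w']_2$, with brackets applied coordinatewise. In the first distribution, $\alpha$ is uniform and nonzero and $\alpha'=0$. In the second, $\alpha=0$ and $\alpha'$ is uniform and nonzero.

Both are indistinguishable from the case $\alpha=\alpha'=0$. For the first, take a challenge $([x]_1,[r]_1,[rx+\alpha]_1)$ and choose a uniform basis $v_1,v_2,v_3$. Implicitly set $(u_1,u_2,u_3)=(v_1+xv_2,v_2,v_3)$. This basis is uniform and independent of $(r,\alpha)$, and
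$$a=v_1+xv_2,\qquad a'=rv_1+(rx+\alpha)v_2,\qquad w=v_3^*,\qquad w'=r'v_3^*.$$
The published data can therefore be computed from the challenge. For the second distribution, apply the same argument in $G_2$ to the uniform basis $(u_3^*,u_2^*,u_1^*)$.

Define
$$S=\{[v]_1:\ v\in\mathbb F_p^3,\ \langle v,w\rangle=\langle v,w'\rangle=0\}.$$
The bilinear map decides membership from the published data. The underlying subspace is $\operatorname{span}(u_1,u_2)$ in the first distribution and $\operatorname{span}(u_1)$ in the second. In both it equals $\operatorname{span}(a,a')$.

Let $k=\lceil\log_2p\rceil$, and write $S$ additively. Let $\Gamma$ be its undirected Cayley graph for the list $e_1,\dots,e_{2k}$ of elements $2^ja$ and $2^ja'$, $0\le j<k$. Every $z\in S$ is a subset sum of this list. By Cauchy–Schwarz and translation invariance,
$$\frac1{2|S|}\sum_{x,z\in S}(u(x+z)-u(x))^2\le k\sum_{j=1}^{2k}\sum_{x\in S}(u(x+e_j)-u(x))^2 .$$
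The left side is $\min_\zeta\sum_x(u(x)-\zeta)^2$, so $\tau(\Gamma)=O(k^2)$. Finally, XOR every encoding with that of the identity, so that $0\in S$. ∎

**Lemma 11.** *From a described graph of size $s$ with $\tau(\Gamma)\le s$, one can compute in polynomial time an $s^{O(1)}$-explicit weight $W$ with $\tau(W)\le s^{O(1)}$ and $|S|\le Z(W)\le s^{O(1)}|S|$.*

*Proof.* There are an absolute integer constant $c$ and injective linear codes $C:\{0,1\}^\ell\to\{0,1\}^N$, with $N=O(\ell)$, that can be encoded, and decoded from fewer than $2N/c$ errors, in deterministic polynomial time [Jus72]. Put $m=2N$ and $\hat a=(Ca,Ca)$ for $a\in S$.

For each directed edge $(a,b)$, draw the path from $\hat a$ to $\hat b$ that flips the differing bits from left to right. Every point of this path has second half $Ca$ or first half $Cb$. Hence each point of the cube lies on at most $2s$ paths. Let $T$ consist of the points $\hat a$ and all these paths. Then $0\in T$ and $|S|\le|T|\le(1+sm)|S|$. With $|x|$ the Hamming weight, define
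$$E(x)=\min\{|x|,\ c\operatorname{dist}(x,T)\},\qquad W=(2m)^{-E}.$$
The function $E$ is $c$-Lipschitz, so $W$ is $(2m)^c$-tame.

To compute $E(x)$, run the decoder on both halves of $x$. For each output $a$ that belongs to $S$, list $\hat a$ and the paths of all directed edges into or out of $a$. All listed points belong to $T$. If $\operatorname{dist}(x,T)<2N/c$, the list contains a nearest point of $T$. Otherwise $E(x)=|x|$. In both cases, replacing $T$ by the list gives the correct value of $E(x)$, where an empty list has infinite distance.

The zero set of $E$ is $T$. Every $x\notin T$ has a neighbor whose energy is smaller by at least one: move toward $0$ or toward $T$, according to which term attains the minimum. Make this neighbor the parent of $x$. The resulting forest has depth at most $m$, and the subtree at $x$ has weight at most
$$\sum_{j\ge0}m^j(2m)^{-j}W(x)=2W(x).$$
Thus $|T|\le Z(W)\le2|T|$. By Lemma 8, it remains to bound $\min_\zeta\sum_{x\in T}(u(x)-\zeta)^2$.

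Let $\Phi_e$ be the sum of squared increments of $u$ along the path of $e=(a,b)$. Since $W=1$ on $T$, we have $\sum_e\Phi_e\le2s\mathcal D_W(u)$. Every $x$ on that path satisfies $(u(x)-u(\hat a))^2\le m\Phi_e$. Taking $\zeta$ to be the average of $u(\hat a)$ over $S$, we obtain
$$\begin{aligned}\sum_{x\in T}(u(x)-\zeta)^2&\le(1+2sm)\sum_{a\in S}(u(\hat a)-\zeta)^2+2m^2\sum_e\Phi_e\\&\le\big[(1+2sm)\,m\,\tau(\Gamma)+2m^2\big]\sum_e\Phi_e\ \le\ s^{O(1)}\mathcal D_W(u).\qquad∎\end{aligned}$$

**Lemma 12.** *Take $k$ disjoint copies of a sparse machine with $n_0\ge2$ spins and Poincaré constant at most $\tau$, where $\tau\ge1$. Put $n=kn_0$. Their joint law satisfies*
$$\operatorname{Ent}_\pi(u^2)\le O(n_0\tau)\,\mathcal D_\pi(u). \tag{6}$$
*Glauber dynamics mixes in $O(nn_0\tau\log n)$ steps, and block Gibbs sampling mixes in $O(n_0^2\tau\log n)$ sweeps.*

*Proof.* A distribution with $\pi_{\min}\le1/4$ satisfies $\operatorname{Ent}_\pi(u^2)\le2\ln(1/\pi_{\min})\operatorname{Var}_\pi(u)$ [DS96, Appendix]. For one copy, $\ln(1/\pi_{\min})=O(n_0)$. This proves (6) for $k=1$, and tensorization of entropy proves it for all $k$.

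Let $\operatorname{Var}_i$ and $\operatorname{Ent}_i$ be taken conditionally on all spins except $i$. We have $\sum_i\mathbb E\operatorname{Var}_i(u)\ge\mathcal D_\pi(u)/2$ and $\operatorname{Ent}_i(f)\ge\operatorname{Var}_i(\sqrt f)$. For the Glauber operator $P$, convexity and (6) give
$$\operatorname{Ent}_\pi(Pf)\le\operatorname{Ent}_\pi(f)-\frac1n\sum_i\mathbb E\operatorname{Ent}_i(f)\le\Big(1-\frac1{O(nn_0\tau)}\Big)\operatorname{Ent}_\pi(f).$$
The initial relative entropy is $O(n)$, so Pinsker's inequality gives the Glauber bound.

Under block Gibbs sampling the copies evolve independently. In one copy, call the two sides $v$ and $h$. The induced chain on $v$ is reversible and positive semidefinite, with Dirichlet form $\mathbb E\operatorname{Var}(u\mid h)$. For functions $u$ of $v$,
$$\operatorname{Var}(u)\le2\tau\sum_i\mathbb E\operatorname{Var}_i(u)\le2\tau n_0\,\mathbb E\operatorname{Var}(u\mid h).$$
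Each copy is therefore within total variation $1/(4k)$ of stationarity after $O(n_0\tau(n_0+\log k))$ sweeps. ∎

## C Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* Take $(p,\Gamma)$ from either distribution of Lemma 10. Apply Lemma 11 and then Theorem 1. In polynomial time we obtain a number $\Lambda$ and a sparse machine with $n_0\le\lambda^{O(1)}$ spins and Poincaré constant at most $\lambda^{O(1)}$. Its partition function $Z_0$ satisfies
$$\tfrac12|S|\le Z_0/\Lambda\le\lambda^{O(1)}|S|.$$

Let $t_0$ be an integer within $1$ of $\ln(\Lambda p^{3/2})$. Since $p\ge2^\lambda$, for large $\lambda$ we have $\ln Z_0\ge t_0+1$ in the first distribution and $\ln Z_0\le t_0-1$ in the second.

Take $k=\lambda^C$ disjoint copies, where $C$ is a large integer depending on $\varepsilon$. Put $n=kn_0$ and $t=kt_0$. By Lemma 12, the resulting machine is $\varepsilon$-fast for large $\lambda$. Also $n_0\le n^\varepsilon$, so $k\ge n^{1-\varepsilon}$. Since $\ln Z=k\ln Z_0$, the two distributions give the two cases of the theorem. An algorithm deciding these cases would distinguish the distributions with advantage at least $1/3$, contradicting Lemma 10. ∎

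*Proof of Corollary 3.* We use the Hubbard–Stratonovich transformation. Start with one copy of the machine above, with $d_0$ edges. Define a $d_0\times n_0$ matrix $A$, with columns $a_i$, by
$$(Ax)_{ij}=\sqrt{|J_{ij}|}\,\big(x_i+\operatorname{sgn}(J_{ij})x_j\big)$$
for each edge with $i<j$. Its entries are rational by Step 5. The degree bound gives $\|A\|^2\le10J_0$, and hence $\|\nabla^2V\|\le10J_0$. There are no isolated vertices, so $n_0\le2d_0$.

Let $\phi_x$ be the density of $N(Ax,I)$. Since $|Ax|^2/2=\sum|J_{ij}|+\sum J_{ij}x_ix_j$,
$$\sum_xW^*(x)\phi_x(y)=2^{n_0}\phi(0)\,e^{-\sum|J_{ij}|}\,e^{-V(y)} .$$
Thus $\mu=\sum_x\pi(x)\phi_x$, and $\int e^{-V}$ is a known multiple of $Z_0$.

For smooth compactly supported $f$, put $U(x)=\|f\|_{L^2(\phi_x)}$. The chain rule for entropy, the Gaussian log-Sobolev inequality and (6) give
$$\operatorname{Ent}_\mu(f^2)\le2\int|\nabla f|^2d\mu+\lambda^{O(1)}\mathcal D_\pi(U).$$
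If $x\sim x'$, then $\delta=A(x'-x)$ has norm $O(1)$. For $0\le\theta\le1$, the density of $N(Ax+\theta\delta,I)$ is
$$e^{\theta(1-\theta)|\delta|^2/2}\,\phi_x^{1-\theta}\phi_{x'}^\theta\le O(1)(\phi_x+\phi_{x'}).$$
Integrating $\nabla f$ along the translation by $\delta$ therefore yields
$$(U(x)-U(x'))^2\le\int(f(y+\delta)-f(y))^2\phi_x(y)\,dy\le O(1)\int|\nabla f|^2(\phi_x+\phi_{x'}).$$
Summing over edges gives $\mathcal D_\pi(U)\le O(n_0)\int|\nabla f|^2d\mu$. Hence $\mu$ has log-Sobolev constant at most $\lambda^{O(1)}$.

Finally, take the product of $k=\lambda^C$ copies, in dimension $d=kd_0$. The bounds on the Hessian and the log-Sobolev constant are unchanged. For large $C$, the latter is at most $d^\varepsilon$, and $k\ge d^{1-\varepsilon}$. The reduction concludes as in Theorem 2. ∎
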